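# The Price of Weight Imbalance in Distributed Least Squares over Feedback-Driven Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Xie, Liu and Zhang proved that diffusion least squares with growing dimension $p_t$ has squared error $O(p_t\log t/\lambda_{\min}(t))$ on weight-balanced digraphs, where $\lambda_{\min}(t)$ measures the excitation of the network. We determine how far balance can be relaxed when each combination matrix is chosen, in response to the data, from a prescribed finite set. We assume bounded regressors, sub-Gaussian noise and geometrically decaying parameters. Without any connectivity assumption, the worst-case mean of the algorithm's Lyapunov function equals an information capacity of these sets, up to a factor $O(n)$ for $n$ agents and an additive $O(p_t\log t)$. For nondegenerate, jointly connected graphs, the error rate survives if and only if an explicit accumulated imbalance $I_t$ is $O(p_t\log t)$. Whenever $I_t\to\infty$, there are deterministic regressors with $\lambda_{\min}(t)\asymp I_t$ and a switching rule that makes every agent almost surely inconsistent. Finally, if the agents know a bound on the network's flooding time, a triggered choice of weights restores the original error and regret orders on jointly connected unbalanced digraphs.

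## I. Introduction

Large regression models have infinitely many unknown parameters, and are commonly estimated by least squares in a dimension $p_t$ that grows with the sample size [3]. When the data are spread over a network, each agent can update its own estimate and then combine it with those of its neighbors.

Xie, Zhang and Guo [2] analyzed this diffusion scheme in fixed dimension, under a cooperative form of the Lai–Wei condition [5]. Gan, Xie, Liu and Zhang [1] extended the analysis to growing dimension and time-varying digraphs. For geometrically decaying parameters, their Theorem 5.3 and Corollary 5.1 give, almost surely,

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\Big(\frac{p_t\log t}{\lambda_{\min}(t)}\Big),\qquad \text{accumulated regret}=O(p_t^2\log t). \tag{1}
$$

Gan and Liu [4] later gave a fully online algorithm on a fixed graph. All three analyses allow the regressors to be generated by feedback, and all three require weight-balanced, that is, doubly stochastic, combination matrices.

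The lower bounds for adaptive regression in [5]–[7] concern the logarithmic term for a single agent and do not address this graph hypothesis. Yet the hypothesis is restrictive. An agent can normalize the weights it gives to its neighbors, but it does not control the weights they give to it. Moreover, the graph may itself respond to the data, as with mobile sensors, covariance intersection [8] and adaptive combiners [9].

State-dependent graphs were studied in [10] with doubly stochastic weights. In optimization over unbalanced digraphs, bias arises because the agents have different objectives [11]. Here all agents share one parameter, and the obstruction is a selection effect: the weight an observation finally receives can depend on its own noise.

Under the assumptions of Section IV, the contributions are as follows.

- For arbitrary finite sets of allowed matrices, we identify the cost of this effect with an information capacity. The upper and lower bounds match up to a factor $O(n)$ and an additive $O(p_t\log t)$ (Theorem 5.1).
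- For nondegenerate, jointly connected graphs, we give a necessary and sufficient condition for the error rate in (1) (Theorem 5.2). Balance is unnecessary for graphs fixed in advance. For switching within a fixed set of irreducible matrices with positive diagonals, the rate holds exactly when they share a left Perron vector. Otherwise there can be inconsistency and linear regret under persistent excitation.
- We give a choice of weights that recovers both orders in (1) on jointly connected feedback-driven digraphs. It needs a bound on the flooding time, but no out-degrees or agent identifiers (Theorems 5.3 and 5.4).

Several ingredients come from elsewhere. The Lyapunov step follows [2], [5]. Bounding selection bias by information is the idea of Russo and Zou [12], and the forward recursion in Appendix A is the one used for switching experts [13]. Lemma 4.2 is a form of redundancy–capacity duality [14]. Our limiting weights are Kolmogorov's absolute probability sequences; see [15]. The determinant trigger is from [16] and was used to synchronize agents in [17].

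Section II gives the model and Section III the algorithm. Section IV contains the assumptions and key lemmas, Section V the main results, and Section VI concluding remarks.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $e_i$ for a coordinate vector. Probability vectors are rows. Shannon entropy is $H$, relative entropy is $\mathrm{KL}$, and $0\log0=0$. Positive constants $c,C$ do not depend on time and may change between lines.

### B. Graph theory

The combination matrix $A_k=(a^{(k)}_{ij})$ is *stochastic*: it is nonnegative and its rows sum to one. Its digraph has an edge from $j$ to $i$ when $a^{(k)}_{ij}>0$. It is *balanced* if its columns also sum to one. A sequence of digraphs is *$L$-jointly connected* if the union over every block $[sL,(s+1)L)$, $s\ge0$, is strongly connected.

### C. Observation model

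On a filtration $\{\mathscr F_k\}$, agent $j\in\{1,\dots,n\}$ observes the scalar

$$
y_{k+1,j}=\varphi_{k,j}^\top\Theta+w_{k+1,j},\qquad k\ge0,
$$

where $\varphi_{k,j}$ and $\Theta$ have coordinates $\varphi^{[\nu]}_{k,j}$ and $\Theta^{[\nu]}$, $\nu\ge1$. The agents combine their estimates after observing $y_{k+1}$, so we allow $A_k$ to be $\mathscr F_{k+1}$-measurable.

## III. Distributed Estimation Algorithm

Fix a horizon $t$ and $\beta>0$. Let $\phi_{k,j}$ and $\theta$ be the first $p_t$ coordinates of $\varphi_{k,j}$ and $\Theta$. In information form, Algorithm 1 of [1] with zero initial estimate starts from $\Lambda_{0,i}=I/\beta$, $h_{0,i}=0$, and iterates

$$
\Lambda_{k+1,i}=\sum_j a^{(k)}_{ij}\big(\Lambda_{k,j}+\phi_{k,j}\phi_{k,j}^\top\big),\qquad
h_{k+1,i}=\sum_j a^{(k)}_{ij}\big(h_{k,j}+\phi_{k,j}y_{k+1,j}\big). \tag{2}
$$

The estimate is $\hat\theta_{k,i}=\Lambda_{k,i}^{-1}h_{k,i}$, and $\hat\Theta_{t,i}$ is $\hat\theta_{t,i}$ padded with zeros. The Lyapunov function, the regret and the excitation with delay $d$ are

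$$
V_{k,i}=(\theta-\hat\theta_{k,i})^\top\Lambda_{k,i}(\theta-\hat\theta_{k,i}),\qquad
R_{k,i}(t)=(\varphi_{k,i}^\top\Theta-\phi_{k,i}^\top\hat\theta_{k,i})^2,
$$

$$
\lambda(t,d)=\lambda_{\min}\Big(\frac I\beta+\sum_{j}\sum_{k=0}^{t-d}\phi_{k,j}\phi_{k,j}^\top\Big).
$$

As in [1], $\lambda_{\min}(t)=\lambda(t,nL+2)$.

For a fixed pair $(t,i)$, define the probability vectors $q_k=e_i^\top A_{t-1}\cdots A_k$, with $q_t=e_i^\top$. Then

$$
\Lambda_{t,i}=\frac I\beta+\sum_{k<t}\sum_j q_{k,j}\phi_{k,j}\phi_{k,j}^\top,\qquad
h_{t,i}=\sum_{k<t}\sum_jq_{k,j}\phi_{k,j}y_{k+1,j}. \tag{3}
$$

The weight $q_{k,j}$ involves matrices chosen after $w_{k+1,j}$ has occurred. The next example shows that this matters even for a standard rule.

**Example 3.1 (optimized covariance intersection).** Two agents observe independent stationary processes $y_{k+1,j}=ay_{k,j}+w_{k+1,j}$, with standard Gaussian noise and $0<|a|<1$. They run (2) in dimension one and communicate at odd $k$. There both use the weights $(\omega,1-\omega)$, with $\omega\in[1/4,3/4]$ chosen to maximize the fused information.

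Weight $3/4$ goes to the agent with the larger value of $y_{k-1,j}^2+y_{k,j}^2$. Let $F$ be the distribution function of $Q=y_0^2+y_1^2$ for one agent. By the ergodic theorem, the estimation error converges almost surely to a positive multiple of $\mathbb E[y_0w_1F(Q)]$.

Put $s=(1-a^2)^{-1/2}$. Diagonalizing the covariance of $(y_0,y_1)$ gives independent standard normals $\xi,\zeta$ with

$$
Q=s^2\big[(1+a)\xi^2+(1-a)\zeta^2\big],\qquad y_0w_1=\tfrac12(\xi^2-\zeta^2)-as\,\xi\zeta .
$$

Let $Q'$ be $Q$ with $\xi$ and $\zeta$ exchanged. By symmetry,

$$
\mathbb E[y_0w_1F(Q)]=\tfrac14\mathbb E\big[(\xi^2-\zeta^2)(F(Q)-F(Q'))\big].
$$

Since $Q-Q'=2as^2(\xi^2-\zeta^2)$, this is nonzero and has the sign of $a$. Each agent is consistent alone, but the optimized network is not.

## IV. Preliminary

### A. Assumptions

**Assumption 4.1.**

1. Each $\varphi^{[\nu]}_{k,j}$ is $\mathscr F_k$-measurable and has modulus at most one.
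2. Each $w_{k+1,j}$ is $\mathscr F_{k+1}$-measurable, and $\mathbb E[e^{sw_{k+1,j}}\mid\mathscr F_k]\le e^{s^2/2}$ for all real $s$.
3. $|\Theta^{[\nu]}|\le M\kappa^\nu$ for fixed $M>0$ and $\kappa\in(0,1)$.
4. Either $p_t=\lfloor\log^\alpha t\rfloor$ with $\alpha>1$, or $p_t=\lfloor t^\alpha\rfloor$ with $0<\alpha<1$.

These conditions imply the hypotheses on the signals in [1, Theorem 5.3]. They also give $t\kappa^{2p_t}\to0$, so

$$
\|\hat\Theta_{t,i}-\Theta\|^2\le V_{t,i}/\lambda_{\min}(\Lambda_{t,i})+o(1/t). \tag{4}
$$

Let $\mathcal A_0,\mathcal A_1,\dots$ be nonempty finite sets of stochastic matrices. A *selection* is a sequence with $A_k\in\mathcal A_k$. A system is *admissible* if it satisfies Assumption 4.1 and each $A_k$ is $\mathscr F_{k+1}$-measurable with values in $\mathcal A_k$.

For nonnegative matrices $B_k=(b^{(k)}_{lj})$ whose *columns* sum to one, put

$$
D_{t,i}(A,B)=\sum_{k<t}\sum_{l,j}q_{k+1,l}\,a^{(k)}_{lj}\log\frac{a^{(k)}_{lj}}{b^{(k)}_{lj}} .
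$$

The *imbalance capacity* is

$$
K_{t,i}=\inf_B\max_A D_{t,i}(A,B),
$$

where $A$ ranges over selections and $B_k$ is a function of $A_0,\dots,A_k$. It depends only on the sets $\mathcal A_k$.

The next assumption is used only where stated. It is [1, Assumption 4.1] without balance.

**Assumption 4.2.** Every selection is $L$-jointly connected, and its matrices have positive diagonals and nonzero entries at least $\delta>0$.

**Remark 4.1.** Any $nL$ consecutive steps contain $n-1$ complete blocks. In each block, the set of agents reached from a given agent grows until it is the whole network. Thus, under Assumption 4.2, every product of at least $nL$ consecutive matrices has all entries at least $\delta^{nL}$. Consequently there is $\rho\in(0,1)$ such that

$$
|xA_{l-1}\cdots A_k|_1\le C\rho^{\,l-k}|x|_1 \tag{5}
$$

for every row vector $x$ with zero sum. As $l\to\infty$, the rows of the product converge to a common probability vector with entries at least $\delta^{nL}$.

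Let $\Pi_k$ be the set of these limits over all selections. It describes the weights that the data of step $k$ can eventually receive. Define the *accumulated imbalance* by

$$
\omega_k=\sup_{\pi,\pi'\in\Pi_k}|\pi-\pi'|_1,\qquad I_t=\sum_{k<t}\omega_k^2 .
$$

### B. Key lemmas

The three lemmas are proved in the appendices. The first replaces the martingale estimate of [1] and makes no assumption on the graphs.

**Lemma 4.1.** Let Assumption 4.1 hold, and fix $t\ge3$ and $i$. Let $A_k$ be stochastic and $B_k$ column-stochastic, both $\mathscr F_{k+1}$-measurable. There is a random variable $U\ge0$ with $\mathbb EU\le1$ such that

$$
V_{t,i}+\frac c{p_t}\sum_{k<t}\sum_jq_{k,j}R_{k,j}(t)\le16D_{t,i}(A,B)+16\log^+U+Cp_t\log t. \tag{6}
$$

**Remark 4.2.** By Markov's inequality and the Borel–Cantelli lemma, $\log^+U\le2\log t$ for all large $t$, almost surely. This holds even if the matrices depend on the horizon.

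One useful choice is $B_k=A_k$ when $A_k$ is balanced, and $b^{(k)}_{lj}=1/n$ otherwise. Then $D_{t,i}$ is at most $\log n$ times the number of unbalanced steps, even when their times depend on the data.

For a probability law $\mu$ on $\mathcal A_0\times\dots\times\mathcal A_{t-1}$, put

$$
\hat q_k=\mathbb E_\mu[q_k\mid A_0,\dots,A_{k-1}],\qquad \tilde q_k=\mathbb E_\mu[q_k\mid A_0,\dots,A_k],
$$

$$
J(\mu)=\sum_{k<t}\mathbb E_\mu\mathrm{KL}(\tilde q_k\|\hat q_k).
$$

Thus $J$ adds up what each switching decision reveals about the final weights of the current data.

**Lemma 4.2.** Let $t\ge2$. Every $\mu$ satisfies $J(\mu)\le K_{t,i}+\log n$, and some $\mu$ satisfies $J(\mu)\ge K_{t,i}-2$.

The last lemma converts such information into correlation with Gaussian noise.

**Lemma 4.3.** Let $P$ be a probability law on a finite set, and let $f$ take values in $[0,1]$ and have mean $\bar f>0$. One can draw a real variable $x$, then an independent $w\sim N(0,1)$, and then an element $A$ with marginal law $P$, so that

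$$
x^2\le C\log(2+2/\bar f),\qquad
\mathbb E\big[f(A)(2xw-x^2)\big]\ge c_0\,\mathbb E_P\big[f\log(f/\bar f)\big].
$$

Here $C$ and $c_0>0$ are absolute constants.

## V. Main Results

### A. Parameter convergence

We begin with arbitrary sets of allowed matrices.

**Theorem 5.1.** Let the sets $\mathcal A_k$ be finite and nonempty.

(i) For every admissible system and every $i$,

$$
V_{t,i}\le16K_{t,i}+Cp_t\log t
$$

for all large $t$, almost surely. The same bound holds for $\mathbb EV_{t,i}$ for all $t\ge3$.

(ii) For every $t\ge3$ and $i$, there is an admissible system with $\Theta=0$ and independent standard Gaussian noise such that

$$
\mathbb EV_{t,i}\ge\frac{c_0}{n}K_{t,i}-C\log t .
$$

*Proof.* For (i), apply Lemma 4.1 and Remark 4.2 with a strategy $B$ within one of the infimum defining $K_{t,i}$. For the expectation, use $\mathbb E\log^+U\le1$.

For (ii), take $\mu$ with $J(\mu)\ge K_{t,i}-2$. There is an agent $j$ with

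$$
\sum_{k<t}\mathbb E_\mu\Big[\tilde q_{k,j}\log\frac{\tilde q_{k,j}}{\hat q_{k,j}}\Big]\ge\frac{J(\mu)}n .
$$

We construct the system step by step, using fresh randomness each time. Given $A_0,\dots,A_{k-1}$, let $P$ be the conditional law of $A_k$ under $\mu$. Let $f(A)$ be the value of $\tilde q_{k,j}$ when $A_k=A$, so that $\bar f=\hat q_{k,j}$.

If $\bar f\ge1/t$, draw $(x_k,w_{k+1,j},A_k)$ by Lemma 4.3. Otherwise set $x_k=0$ and draw $A_k$ from $P$ independently of the noise. The entropy lost at such a step is at most $\bar f\log(1/\bar f)\le(\log t)/t$. The other noises are independent standard normals.

We have $|x_k|\le X:=C\sqrt{\log t}$. Set $\varphi_{k,j}=(x_k/X)e_1$, and let all other regressors vanish. The variables drawn before $w_{k+1,j}$ are included in $\mathscr F_k$, so the system is admissible.

Given all variables drawn in steps $0,\dots,k$, the later matrices have their conditional law under $\mu$. Hence $q_{k,j}$ has conditional mean $\tilde q_{k,j}$. By (3) and the inequality $S^2/G\ge2XS-X^2G$,

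$$
V_{t,i}=\frac{\big(\sum_kq_{k,j}x_kw_{k+1,j}/X\big)^2}{1/\beta+\sum_kq_{k,j}x_k^2/X^2}
\ \ge\ \sum_{k<t}q_{k,j}(2x_kw_{k+1,j}-x_k^2)-\frac{X^2}\beta .
$$

Taking expectations gives $\mathbb EV_{t,i}\ge c_0(J(\mu)/n-\log t)-C\log t$. ∎

**Example 5.1 (a one-way link).** Let $n=2$ and $0<\eta_k\le1/2$, and let $\mathcal A_k$ consist of

$$
\begin{pmatrix}1-\eta_k&\eta_k\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\eta_k&1-\eta_k\end{pmatrix}.
$$

Then $c\sum_{k<t}\eta_k-C\le K_{t,i}\le2\sum_{k<t}\eta_k$.

For the upper bound, take $B_k$ with diagonal entries $1-\eta_k$ and off-diagonal entries $\eta_k$. For the lower bound, cut time into blocks on which $\sum\eta_k\in[1,3/2]$, and choose the direction in each block by a fair coin. At the start of a complete block, $\tilde q_{k,1}\le1/e$ or $\tilde q_{k,1}\ge1-1/e$, according to the coin. By Pinsker's inequality each such block adds a constant to $J$, and Lemma 4.2 applies.

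Thus small weights do not avoid the cost: each effective exchange of information contributes a constant to the capacity.

Under the connectivity assumption of [1], we obtain an explicit criterion and an almost sure counterexample.

**Theorem 5.2.** Let the finite sets $\mathcal A_k$ satisfy Assumption 4.2.

(i) For every admissible system and every $i$,

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\Big(\frac{p_t\log t+I_t}{\lambda_{\min}(t)}\Big)\quad\text{a.s.}
$$

(ii) Suppose $I_t\to\infty$. There are deterministic regressors, bounded by one, with $\lambda_{\min}(t)\asymp I_t$, and a rule choosing $A_k$ from the sign of one current observation, with the following property. For independent standard Gaussian noise and every $\Theta$ allowed by Assumption 4.1,

$$
\liminf_{t\to\infty}\big|\hat\Theta^{[1]}_{t,i}-\Theta^{[1]}\big|>0\quad\text{a.s., for every }i.
$$

(iii) The error rate in (1) holds almost surely for all admissible systems if and only if $I_t=O(p_t\log t)$.

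*Proof.* Fix a reference selection $\bar A_k$, with limit vectors $\pi_k\in\Pi_k$. They satisfy $\pi_k=\pi_{k+1}\bar A_k$.

*(i).* Put $\pi_k'=\pi_{k+1}A_k\in\Pi_k$, and take

$$
b^{(k)}_{lj}=\pi_{k+1,l}\,a^{(k)}_{lj}/\pi'_{k,j}.
$$

The columns sum to one, and telescoping gives

$$
D_{t,i}=\sum_{k<t}\sum_jq_{k,j}\log\frac{\pi'_{k,j}}{\pi_{k,j}}+\sum_jq_{0,j}\log\pi_{0,j}-\log\pi_{t,i}.
$$

The last two terms together are at most $nL\log(1/\delta)$. Remark 4.1 and Gibbs' inequality give

$$
\sum_j\pi_{k,j}\log\frac{\pi'_{k,j}}{\pi_{k,j}}\le0,\qquad
\Big|\log\frac{\pi'_{k,j}}{\pi_{k,j}}\Big|\le C\omega_k,\qquad
|q_k-\pi_k|_1\le\omega_k+C\rho^{t-k}.
$$

Therefore

$$
D_{t,i}\le C+C\sum_{k<t}\omega_k(\omega_k+\rho^{t-k})\le C(1+I_t). \tag{7}
$$

By (3) and Remark 4.1, $\lambda_{\min}(\Lambda_{t,i})\ge\delta^{nL}\lambda_{\min}(t)$. Also $\lambda_{\min}(t)=O(t)$. The claim follows from (4), (6) and (7).

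*(ii), Step 1: a one-step measure of imbalance.* Put

$$
\Delta_k=\max_{A\in\mathcal A_k}|\pi_{k+1}(A-\bar A_k)|_1\le\omega_k\le2 .
$$

For every selection, telescoping gives

$$
q_k-\pi_k=(e_i^\top-\pi_t)A_{t-1}\cdots A_k+\sum_{l=k}^{t-1}\pi_{l+1}(A_l-\bar A_l)A_{l-1}\cdots A_k . \tag{8}
$$

Apply (5) and let $t\to\infty$. This yields $\omega_k\le C\sum_{l\ge k}\rho^{l-k}\Delta_l$. By Young's convolution inequality,

$$
\sum_{k<t}\Delta_k^2\le I_t\le C\Big(1+\sum_{k<t}\Delta_k^2\Big). \tag{9}
$$

*Step 2: separated switching times.* Let $m$ be a large integer, fixed below. Sort the times with $\Delta_k>0$ into the classes $2^{-s}<\Delta_k\le2^{1-s}$, $s=0,1,\dots$. Go through the classes in this order, and through each class in increasing time. Put a time in $\mathcal T$ if it has distance at least $m$ from all times already taken.

Every $l$ with $\Delta_l>0$ is within distance $m$ of some $k\in\mathcal T$ with $\Delta_k\ge\Delta_l/2$. Hence, by (9),

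$$
G_t:=\sum_{k\in\mathcal T,\,k<t}\Delta_k^2\asymp I_t\qquad(t\to\infty).
$$

*Step 3: the system.* For $k\in\mathcal T$, let $A_k^+$ attain $\Delta_k$, and put $d_k=\pi_{k+1}(A_k^+-\bar A_k)$. This vector has zero sum, so some agent $j_k$ has $d_{k,j_k}\ge\Delta_k/(2n)$. Give that agent the regressor $(\Delta_k/2)e_1$. Choose $A_k=A_k^+$ if $y_{k+1,j_k}>0$, and $A_k=\bar A_k$ otherwise. For $k\notin\mathcal T$, use $\bar A_k$.

Since $I_t\to\infty$, we have $n\ge2$. At every step $k$, give one otherwise unused agent the regressor $(0,W_2(k),W_3(k),\dots)$. Here $W_\nu(k)=(-1)^{\sum_s\nu_sk_s}$ is the Walsh function formed from the binary digits of $\nu$ and $k$. All other regressors vanish.

All information matrices are block diagonal, with the first coordinate as one block. The functions $W_2,\dots,W_{p_t}$ are orthogonal on each aligned dyadic block of length greater than $p_t$. So in the matrix defining $\lambda_{\min}(t)$, the second block is at least $(t-O(p_t))I$, while the first equals $G_t/4+O(1)$. Since $p_t=o(t)$ and $I_t\le4t$, we get $\lambda_{\min}(t)\asymp I_t$.

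*Step 4: the bias.* Write $w_k^*=w_{k+1,j_k}$ and $\chi_k=\mathbf 1\{y_{k+1,j_k}>0\}$. All sums in this step run over $k\in\mathcal T$, $k<t$. By (3),

$$
\hat\Theta^{[1]}_{t,i}-\Theta^{[1]}=\frac{S_{t,i}/2-\Theta^{[1]}/\beta}{1/\beta+\sum q_{k,j_k}\Delta_k^2/4},\qquad S_{t,i}=\sum q_{k,j_k}\Delta_kw_k^* . \tag{10}
$$

By (8), $q_k=\pi_k+\chi_kd_k+z_k$, where

$$
|z_k|_1\le C\rho^{t-k}+C\sum_{l\in\mathcal T,\ k+m\le l<t}\rho^{l-k}\Delta_l .
$$

Young's inequality gives $(\sum|z_k|_1^2)^{1/2}\le C+C\rho^mG_t^{1/2}$, with $C$ independent of $m$.

A sum of independent centered variables with variances $O(\Delta_k^2)$ is almost surely $o(G_t)$. This is Kolmogorov's criterion, because $\sum_{k\in\mathcal T}\Delta_k^2/G_{k+1}^2<\infty$. Moreover, $\mathbb E[\chi_kw_k^*]$ is the standard normal density at $\Delta_k\Theta^{[1]}/2$. It is therefore at least $\gamma:=(2\pi)^{-1/2}e^{-M^2/2}$. Consequently, almost surely,

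$$
\sum\pi_{k,j_k}\Delta_kw_k^*=o(G_t),\qquad \sum\Delta_k^2(w_k^*)^2=(1+o(1))G_t,
$$

$$
\sum d_{k,j_k}\Delta_k\chi_kw_k^*\ge\Big(\frac{\gamma}{2n}-o(1)\Big)G_t .
$$

Bounding the contribution of $z_k$ by the Cauchy–Schwarz inequality gives

$$
\liminf_{t\to\infty}S_{t,i}/G_t\ge\frac\gamma{2n}-C\rho^m .
$$

Fix $m$ so that the right side is positive. The denominator in (10) is at most $1/\beta+G_t/4$, which proves (ii).

*(iii).* Sufficiency is (i). If $I_t/(p_t\log t)$ is unbounded, then $I_t\to\infty$. For the system in (ii), $\lambda_{\min}(t)\|\hat\Theta_{t,i}-\Theta\|^2/(p_t\log t)$ is then almost surely unbounded. ∎

In particular, if $I_t/(p_t\log t)\to\infty$, the system in (ii) satisfies the cooperative excitation condition $p_t\log t/\lambda_{\min}(t)\to0$ of [1], and yet no agent is consistent.

**Corollary 5.1.** Under Assumptions 4.1 and 4.2, the following hold.

(a) The error rate in (1) holds for every graph sequence fixed in advance, balanced or not. It also holds for data-dependent switching among balanced matrices.

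(b) Let $\mathcal A_k=\mathcal A$ be a fixed finite set of irreducible matrices. The rate holds for all admissible systems if and only if these matrices share a left Perron vector. Otherwise, some admissible system is inconsistent with $\lambda_{\min}(t)\asymp t$.

(c) Let $\mathcal A_k=\{W,\ W+(k+1)^{-a}E\}$ with $a>0$, where $W$ is balanced and $E$ has a nonzero column sum. The rate holds for all admissible systems exactly when $a\ge1/2$ if $p_t=\lfloor\log^\alpha t\rfloor$, and exactly when $a\ge(1-\alpha)/2$ if $p_t=\lfloor t^\alpha\rfloor$.

*Proof.* In (a), each $\Pi_k$ is a single point. In (b), $\Pi_k$ does not depend on $k$ and contains the Perron vector of every member of $\mathcal A$. It is a single point exactly when these vectors coincide; otherwise $I_t\asymp t$. In (c), take $\bar A_k=W$. Then $\Delta_k\asymp(k+1)^{-a}$, and (9) applies. ∎

These lower bounds concern recursion (2) with the given matrices. Agents that are free to ignore their links can avoid the bias. By Remark 4.2 they can afford $O(p_t\log t)$ unbalanced steps, and that many steps are enough to spread the information.

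Suppose all agents know an integer $N\ge nL$. In the run with horizon $t$, they use the following **triggered rule**.

1. Agent $j$ maintains $\Gamma_{k,j}=I/\beta+\sum_{l\le k}\phi_{l,j}\phi_{l,j}^\top$. It raises an alarm at step $k$ if $\det\Gamma_{k,j}$ exceeds twice its value at the agent's previous alarm. Initially the reference value is $\det(I/\beta)$.
2. Each agent stores the time $\tau$ of the latest alarm it knows of, initially $-\infty$. At every step it takes the maximum of $\tau$ over its in-neighbors, including itself.
3. If $k-\tau<2N$, the agent gives equal weights to its in-neighbors, including itself. Otherwise it gives weight one to itself.

**Theorem 5.3.** Let Assumption 4.1 hold. Let the digraph available at step $k$ be $\mathscr F_{k+1}$-measurable and contain all self-loops. Suppose the sequence is $L$-jointly connected on every sample path. Under the triggered rule, for every $i$,

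$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\Big(\frac{p_t\log t}{\lambda(t,2N)}\Big)\quad\text{a.s.}
$$

*Proof.* Since $\det(\beta\Gamma_{k,j})\le(1+\beta t)^{p_t}$ for $k<t$, there are at most $np_t\log_2(1+\beta t)$ alarms. We have $A_k=I$ except during the $2N$ steps that start with an alarm. Remark 4.2 therefore gives

$$
D_{t,i}=O(p_t\log t),\qquad V_{t,i}=O(p_t\log t)\quad\text{a.s.} \tag{11}
$$

An alarm raised at step $l$ reaches everyone within $N$ steps. All agents then use all their links throughout $[l+N,l+2N)$.

Fix $k$, and suppose the first alarm at or after $k$ occurs at some $l\le t-2N$. The product $A_{l+2N-1}\cdots A_k$ contains this window and has at most $4N$ factors different from $I$. Every factor has positive diagonal and nonzero entries at least $1/n$. So all entries of the product are at least $n^{-4N}$. Multiplying on the left by further stochastic matrices preserves this bound, and hence

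$$
q_{k,j}\ge n^{-4N}\quad\text{for all }i,j. \tag{12}
$$

Let $\Gamma_j^*$ be the matrix of agent $j$ at its last alarm up to time $t-2N$, or $I/\beta$ if there is none. Then $\Gamma_{t-2N,j}\ge\Gamma_j^*$, and their determinants differ by a factor at most two. It follows that $\Gamma_{t-2N,j}\le2\Gamma_j^*$. By (3) and (12),

$$
\Lambda_{t,i}\ge\frac I\beta+n^{-4N}\sum_j\Big(\Gamma_j^*-\frac I\beta\Big)\ge c\sum_j\Gamma_{t-2N,j}.
$$

Combine this with (4) and (11). ∎

**Remark 5.1.** Bounded regressors give $\lambda(t,2N)=\lambda_{\min}(t)+O(p_t)$. Under the cooperative excitation condition of [1], Theorem 5.3 therefore recovers the error rate in (1) exactly.

### B. Regret analysis

Write $\mathcal R_t=\sum_j\sum_{k<t}R_{k,j}(t)$. The upper bounds below need no excitation condition.

**Theorem 5.4.** Almost surely:

(i) Under Assumption 4.2, every admissible system has $\mathcal R_t=O\big(p_t(p_t\log t+I_t)\big)$.

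(ii) The system of Theorem 5.2(ii) has $\liminf_t\mathcal R_t/I_t>0$. In particular, its regret grows at least linearly in the second case of Corollary 5.1(b).

(iii) In the setting of Theorem 5.3, the triggered rule has $\mathcal R_t=O(p_t^2\log t)$.

*Proof.* For (i) and (iii), it suffices to show that every pair $(k,j)$ has $q_{k,j}\ge c$ for some target agent $i$. We can then sum (6) over $i$ and use (7) or (11).

In (i), take $i=j$. Remark 4.1 gives $q_{k,j}\ge\delta^{nL}$ when $t-k\ge nL$, and the positive diagonals give the same bound otherwise.

In (iii), use (12) if there is an alarm in $[k,t-2N]$. If there is none, at most $4N$ of the matrices $A_k,\dots,A_{t-1}$ differ from $I$. Taking $i=j$ again gives $q_{k,j}\ge n^{-4N}$.

For (ii), the first coordinate of the estimate does not depend on the dimension of the run. Hence, for $k\in\mathcal T$,

$$
R_{k,j_k}(t)=\tfrac14\Delta_k^2\big(\hat\theta^{[1]}_{k,j_k}-\Theta^{[1]}\big)^2 .
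$$

By Theorem 5.2(ii), the last factor is bounded away from zero for all large $k$. Summing and using $G_t\asymp I_t$ completes the proof. ∎

## VI. Concluding Remarks

For bounded regressors, sub-Gaussian noise and geometrically decaying parameters, we have found the exact extent to which balance can be dropped from the error rate of [1]. On nondegenerate, jointly connected graphs, feedback may move the eventual weights by a total squared amount $O(p_t\log t)$, and no more. Without connectivity, the imbalance capacity measures the corresponding cost in the Lyapunov function.

We have not determined whether the factor $n$ between the two bounds of Theorem 5.1 can be removed. The dependence on $I_t$ in the upper and lower regret bounds differs by a factor $p_t$. The upper bounds are also not proved under the weaker second-moment noise assumption in [1].

## Appendix A. Proof of Lemma 4.1

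Write $p=p_t$. At a fixed pair $(k,j)$, omit the indices and put

$$
v=\phi^\top(\theta-\hat\theta),\qquad g=(1+\phi^\top\Lambda^{-1}\phi)^{-1},\qquad \varepsilon=\varphi^\top\Theta-\phi^\top\theta .
$$

These quantities are $\mathscr F_k$-measurable. They satisfy $(1+\beta p)^{-1}\le g\le1$ and $|\varepsilon|\le C\kappa^p$.

*Lyapunov step.* Let $\bar V$ be the Lyapunov function after the local update and before combination. The matrix inversion formula gives

$$
\bar V-V=-gv^2-2gv(w+\varepsilon)+(1-g)(w+\varepsilon)^2 .
$$

Define $Z$ by

$$
16Z=-2gvw+2(1-g)w^2-\tfrac14gv^2-4(1-g).
$$

Using $-2gv\varepsilon\le gv^2/4+4\varepsilon^2$ and $(w+\varepsilon)^2\le2w^2+2\varepsilon^2$, we get

$$
\bar V-V\le-\tfrac12gv^2+16Z+4(1-g)+6\varepsilon^2 .
$$

The map $(x,\Lambda)\mapsto x^\top\Lambda^{-1}x$ is jointly convex, so combination gives $V_{k+1,l}\le\sum_ja^{(k)}_{lj}\bar V_{k,j}$. The local update increases $\log\det\Lambda$ by $\log(1/g)\ge1-g$, and $\log\det$ is concave. Iterating the latter two facts yields

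$$
\sum_{k,j}q_{k,j}(1-g_{k,j})\le\log\det(\beta\Lambda_{t,i})\le p\log(1+\beta t).
$$

Since $V_{0,j}\le C$ and $t\kappa^{2p}\le C$, iterating the inequality for $V$ gives

$$
V_{t,i}+\frac12\sum_{k,j}q_{k,j}g_{k,j}v_{k,j}^2\le16\sum_{k,j}q_{k,j}Z_{k,j}+Cp\log t. \tag{13}
$$

*Entropy step.* Sub-Gaussianity implies $\mathbb E[e^{sw^2}\mid\mathscr F_k]\le(1-2s)^{-1/2}\le e^{2s}$ for $0\le s\le1/4$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[e^{-gvw/8+(1-g)w^2/8}\mid\mathscr F_k\big]\le e^{g^2v^2/64+(1-g)/4}.
$$

Thus $\mathbb E[e^{Z_{k,j}}\mid\mathscr F_k]\le1$. Define

$$
u_{0,j}=1/n,\qquad u_{k+1,l}=\sum_jb^{(k)}_{lj}u_{k,j}e^{Z_{k,j}} .
$$

The columns of $B_k$ sum to one, so $\sum_lu_{k+1,l}=\sum_ju_{k,j}e^{Z_{k,j}}$. This total is a supermartingale starting at one, although $B_k$ may depend on the current noise. Hence $U=u_{t,i}$ satisfies $\mathbb EU\le1$.

We may assume $D_{t,i}<\infty$. At every pair $(k+1,l)$ with $q_{k+1,l}>0$, Jensen's inequality gives

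$$
\log u_{k+1,l}\ge\sum_{j:\,a^{(k)}_{lj}>0}a^{(k)}_{lj}\Big(\log u_{k,j}+Z_{k,j}-\log\frac{a^{(k)}_{lj}}{b^{(k)}_{lj}}\Big).
$$

Multiply by $q_{k+1,l}$ and sum over $l$ and $k$. Since $q_{k+1}A_k=q_k$, this gives

$$
\sum_{k,j}q_{k,j}Z_{k,j}\le\log U+\log n+D_{t,i}.
$$

Substitute into (13), and use $R_{k,j}(t)\le2v_{k,j}^2+2\varepsilon_{k,j}^2$ and $g_{k,j}\ge(1+\beta p)^{-1}$. ∎

## Appendix B. Proof of Lemma 4.2

Fix $\mu$. Since $B_k$ is a function of $A_0,\dots,A_k$, we may replace $q_{k+1}$ by $\hat q_{k+1}$ in $\mathbb E_\mu D_{t,i}$. Note that $\tilde q_k=\hat q_{k+1}A_k$. By Gibbs' inequality, a minimizing strategy is

$$
b^{(k)}_{lj}=\hat q_{k+1,l}\,a^{(k)}_{lj}/\tilde q_{k,j},
$$

with an arbitrary column when $\tilde q_{k,j}=0$. Therefore

$$
\min_B\mathbb E_\mu D_{t,i}=\sum_{k<t}\mathbb E_\mu\big[H(\hat q_{k+1})-H(\tilde q_k)\big]=J(\mu)-H(\hat q_0). \tag{14}
$$

The second equality uses $H(\hat q_t)=0$ and $\mathbb E_\mu[H(\hat q_k)-H(\tilde q_k)]=\mathbb E_\mu\mathrm{KL}(\tilde q_k\|\hat q_k)$. The left side of (14) is at most $K_{t,i}$, which proves the first claim.

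For the second, restrict to strategies whose entries are all at least $1/(nt)$. They form a compact convex subset of a finite-dimensional space. On this set, $\mathbb E_\mu D_{t,i}$ is continuous, convex in $B$ and linear in $\mu$. The minimax theorem [18] gives a law $\mu$ whose restricted minimum is at least $K_{t,i}$.

Any strategy can be moved into the restricted set by replacing each entry $b$ with $(1-1/t)b+1/(nt)$. This increases $D_{t,i}$ by at most $t\log(t/(t-1))\le2$. Now (14) gives $K_{t,i}\le J(\mu)+2$. ∎

## Appendix C. Proof of Lemma 4.3

Draw a candidate $Y$ with law $P(Y)\,(f(Y)+\bar f)/(2\bar f)$, and put

$$
r=\frac{\bar f}{2(f(Y)+\bar f)}\le\frac12 .
$$

Independently draw $w\sim N(0,1)$ and $Y'\sim P$. Set $A=Y$ if $w$ exceeds its upper $r$-quantile, and $A=Y'$ otherwise. The accepted candidates have sub-probability law $P/4$, so $A$ has law $P$.

Let $\psi(r)$ be the normal density at that quantile. The Gaussian tail estimate gives $\psi(r)\asymp r\sqrt{\log(1/r)}$ on $(0,1/2]$. We have

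$$
\mathbb E[f(A)w\mid Y]=(f(Y)-\bar f)\psi(r),\qquad \mathbb E[f(A)\mid Y]\le2\bar f .
$$

Take $x=(f(Y)-\bar f)\psi(r)/(2\bar f)$. Then $|x|\le\psi(r)/(4r)$, which gives the stated bound on $x^2$. Furthermore,

$$
\mathbb E\big[f(A)(2xw-x^2)\mid Y\big]\ge\frac{(f(Y)-\bar f)^2\psi(r)^2}{2\bar f}.
$$

Averaging over $Y$ gives the lower bound

$$
c\,\mathbb E_P\Big[\frac{(f-\bar f)^2}{f+\bar f}\log\Big(2+\frac{2f}{\bar f}\Big)\Big].
$$

Finally, for all $s\ge0$,

$$
s\log s-s+1\le C\,\frac{(s-1)^2\log(2+2s)}{1+s}.
$$

Indeed, the ratio of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Apply this with $s=f/\bar f$ and take expectations. ∎
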